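\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\A}{{\bf A}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\w}{{\bf w}}
\newcommand{\s}{{\bf s}}
\newcommand{\bt}{{\bf t}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Kc}{\overline{K}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{On the Gap beyond the Weak Threshold in Compressive Sensing and its Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$\ell_1$ minimization recovers a random sparse signal up to a density $\mu_W$ called the weak threshold. The known analysis of reweighted $\ell_1$ minimization lifts this threshold by using that the columns of a Gaussian matrix on the signal support are still independent, and well conditioned, at density $\mu_W$. We ask whether this holds for \emph{every} measurement matrix. For independence it does. The columns on a random support stay independent up to a density $\mu_R$ with $\mu_R\geq\mu_W+c\mu_W(1-\mu_W)$ and $1-\mu_R\leq(1-\mu_W)^2/c$, where $c>0$ is universal and the exponent $2$ is optimal. Hence $\ell_1$ minimization is never optimal for exact recovery when $0<\mu_W<1$. For conditioning the answer is negative. For each value of $\mu_W$ we construct matrices whose null space ratio at density $(1-\varpi)\mu_W$ diverges as $\frac{1-\varpi}{\varpi}$, the fastest rate possible. For these matrices no decoder is stable beyond $\mu_W$, even if it is told the support and the signs.
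\end{abstract}

\section{Introduction}

In compressive sensing, a sparse vector $\x\in\R^n$ is to be found from $\A\x$, where $\A$ is an $m\times n$ matrix with $m<n$. The standard decoder is $\ell_1$ minimization,
\begin{equation}
\min_{\A\z=\A\x}\|\z\|_1. \label{eq:l1}
\end{equation}
For a random support $K$ and random signs, (\ref{eq:l1}) succeeds as long as $|K|/n$ stays below the weak threshold $\mu_W$. This threshold was computed for Gaussian matrices in \cite{D}. The same value is now known for many matrices with independent entries \cite{OT} and for a large class of deterministic ones \cite{Chen}.

For Gaussian matrices, recovery below $\mu_W$ is also stable \cite{XH}. Xu and Tang \cite{XT} showed that at density $(1-\varpi)\mu_W$ a solution $\hat\x$ of (\ref{eq:l1}) obeys
\[
\|\x-\hat\x\|_1\leq\frac{2C(1+\kappa)}{C-1}\|\x_{\Kc}\|_1
\]
with $C=1/\sqrt{1-\varpi}$. Here $\kappa$ is the null space ratio
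\begin{equation}
\kappa=\max_{\A\w=0,\ \w\neq0}\frac{\|\w_K\|_1}{\|\w_{\Kc}\|_1}, \label{eq:kappa}
\end{equation}
which is finite exactly when the columns indexed by $K$ are independent. This bound is used in \cite{XT,KXAH} to show that a reweighted algorithm succeeds beyond $\mu_W$. The argument needs $\kappa$ to stay bounded as $\varpi\to0$. It also needs weighted $\ell_1$ minimization to beat $\mu_W$ when it is given the true support.

Both requirements say that (\ref{eq:l1}) fails before the matrix itself is exhausted. For a Gaussian matrix this is seen by comparing two known numbers: the columns stay independent up to density $m/n$, which exceeds $\mu_W$ (see \cite{WV} for a comparison of the corresponding decoders). In this paper we ask whether $\ell_1$ minimization \emph{always} fails early. For a general matrix neither threshold is available. A bound on $\mu_W$ in terms of $m/n$ does not settle the question, since dependence may set in far below $m/n$. We know of no earlier general relation except the trivial one, that $\mu_W$ is at most the density $\mu_R$ at which dependence begins.

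We prove that there is always a gap between $\mu_W$ and $\mu_R$, with no assumption on the coherence, the entries, the aspect ratio or the null space of $\A$. The underlying result concerns an arbitrary subspace of $\R^n$. If its $\ell_1$ unit ball has Rademacher width $\beta$, then a random set of coordinates of density $O(\beta^2)$ determines all its vectors. The usual symmetrization and contraction argument \cite{LT} requires density of order $\beta$, which gives no gap. We then show that the gap can be useless for stable recovery, because $\kappa$ can diverge precisely at $\mu_W$.

Several earlier ideas are related to ours. For binary codes, a similar square appears because the erasure channel with parameter $1-(1-2p)^2$ is less noisy than the symmetric channel with crossover probability $p$ \cite{Nair}. That comparison depends on the binary alphabet. Our main tool is instead the theorem of Bednorz and Lata\l a \cite{BL}. Extracting from it a small family of witness sets is in the spirit of \cite{Tal,PP}, and setting aside a dense part before sampling is familiar from graph sparsification \cite{BK}. Trading density for a margin \emph{below} a threshold, as our auxiliary Lemma \ref{lem:upper} does, was done for LP decoding in \cite{BGU} and for (\ref{eq:l1}) in \cite{Chen}.

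Sections \ref{sec:def} and \ref{sec:model} give the notation and the model. Section \ref{sec:rank} proves the gap, and Section \ref{sec:kappa} finds the worst-case growth of $\kappa$. The last two sections apply these results to exact and to stable recovery.

\section{Basic Definitions}
\label{sec:def}

We write $[n]=\{1,\dots,n\}$. For $K\subseteq[n]$, $\Kc$ is the complement, $\x_K$ is the restriction of $\x$ to $K$, and $\A_K$ consists of the columns indexed by $K$. The set $supp_k(\x)$ indexes the $k$ largest entries of $\x$ in magnitude, with ties broken arbitrarily; it equals $[n]$ if $k>n$. The support of a subspace is the union of the supports of its vectors.

A \emph{$\mu$-random set} contains each index independently with probability $\mu$. The vector $\bxi$ is uniform on $\{-1,1\}^n$. For a subspace $N\subseteq\R^n$, usually the null space of $\A$, we put
\[
\cW=\{\w\in N:\|\w\|_1\leq1\},\qquad
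\beta=\E\max_{\w\in\cW}\langle\bxi,\w\rangle,
\]
and call $\beta$ the \emph{width} of $N$. The constants $C_0,C_1,C_2\geq1$ are universal.

\section{Signal Model and Problem Description}
\label{sec:model}

A \emph{pattern of density $\mu$} is a vector $\s$ that equals $\bxi$ on an independent $\mu$-random set $K$ and is zero elsewhere. Define
\[
G_\s(\w)=\langle\s,\w\rangle-\|\w_{\Kc}\|_1 .
\]
If $\x$ has sign pattern $\s$, then $-G_\s(\w)$ is the derivative of the $\ell_1$ norm at $\x$ in the direction $-\w$. So $\x$ is the unique solution of (\ref{eq:l1}) if and only if $G_\s(\w)<0$ for every nonzero null vector $\w$.

Let $p_\A(\mu)$ be the probability that this condition fails. Let $q_\A(\mu)$ be the probability that $\A_K$ has dependent columns. Both are nondecreasing in $\mu$, and $q_\A\leq p_\A$.

\begin{definition}
For a sequence of matrices with $n\to\infty$, the weak threshold and the rank threshold are
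\begin{align*}
\mu_W&=\sup\{\mu\in[0,1]:p_\A(\mu)\to0\},\\
\mu_R&=\sup\{\mu\in[0,1]:q_\A(\mu)\to0\}.
\end{align*}
\end{definition}

By monotonicity, uniformly random supports of size $\lfloor\mu n\rfloor$ give the same thresholds. Our general inequalities are linear in $p_\A$ and $q_\A$, so they can also be averaged over any random ensemble. We want to know whether $0<\mu_W<1$ forces $\mu_R>\mu_W$, and whether it forces $\kappa$ to be bounded near $\mu_W$.

\section{The Square Law for the Rank Threshold}
\label{sec:rank}

Our main result is the following.

\begin{thm}\label{thm:main}
For every real matrix $\A$, every $0<u\leq1$ and every $0<\lambda<C_2^{-1/2}$,
\begin{equation}
q_\A\big(u(1-C_2\lambda^2)\big)\leq32\,p_\A\big(u(1-\lambda)\big). \label{eq:main}
\end{equation}
Consequently, every sequence of matrices satisfies
\begin{align}
\mu_R&\geq\mu_W+\frac{\mu_W(1-\mu_W)}{4C_2},\label{eq:gap}\\
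1-\mu_R&\leq C_2(1-\mu_W)^2.\label{eq:square}
\end{align}
The exponent $2$ in (\ref{eq:square}) cannot be increased.
\end{thm}

We deduce it from a statement about subspaces.

\begin{thm}\label{thm:unique}
Let $N\subseteq\R^n$ be a subspace of width $\beta$, and let $\Omega$ be an $\eta$-random set with $C_1\beta^2\leq\eta\leq1$. With probability at least $1/2$, no nonzero vector of $N$ vanishes on $\Omega$.
\end{thm}

We use two known results.

\begin{fact}[\cite{LO}]\label{fact:LO}
Every seminorm $\phi$ on $\R^n$ satisfies $\E\phi(\bxi)^2\leq2(\E\phi(\bxi))^2$.
\end{fact}

\begin{fact}[\cite{BL,Tal}]\label{fact:BL}
There are nonempty sets $Z_j\subset\R^n$, $j\geq0$, with $Z_0=\{0\}$ and $|Z_j|\leq2^{2^j}$, such that every $\w\in\cW$ can be written as $\w=\ba+\bt$ with
\[
\|\ba\|_1\leq C_0\beta,\qquad
\sum_{j\geq0}2^{j/2}\min_{\z\in Z_j}\|\bt-\z\|_2\leq C_0\beta .
\]
\end{fact}

Indeed, \cite[Theorem 1.1]{BL} gives $\cW\subseteq T_1+T_2$, where $T_1$ has $\ell_1$ radius $O(\beta)$ and $T_2$ has Gaussian width $O(\beta)$. Since $0\in\cW$, translating the two sets in opposite directions lets us assume $0\in T_2$, at most doubling the radius of $T_1$. The majorizing measure theorem \cite[Chapter 2]{Tal} applied to $T_2$ gives the sets $Z_j$. One may take $Z_0=\{0\}$ because $T_2$ has Euclidean diameter $O(\beta)$.

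\begin{proof}[Proof of Theorem \ref{thm:unique}]
Take $C_1=1056+18432\,C_0^2$. We may assume $N\neq\{0\}$, so $\beta>0$. The hypothesis gives $24C_0\beta\leq1$. Put
\[
r_0=\lfloor(24C_0\beta)^{-2}\rfloor\geq1,\qquad r_j=2^jr_0 .
\]
We need three lemmas. The first bounds the dimension of a subspace whose vectors all have half their mass on one set.

\begin{lem}\label{lem:dim}
Let $V\subseteq N$ be a subspace and let $T\subseteq[n]$. If $\|\w\|_1\leq2\|\w_T\|_1$ for all $\w\in V$, then $\dim V\leq8\beta^2|T|$.
\end{lem}

\begin{proof}
Restriction to $T$ is injective on $V$, and we may assume $T\neq\emptyset$. Let $\Pi$ be the orthogonal projection of $\R^T$ onto the image of $V$. Choose $\w\in V$ with
\[
\w_T=\frac{\Pi\bxi_T}{2\sqrt{|T|}\,\|\Pi\bxi_T\|_2},
\]
or $\w=0$ if $\Pi\bxi_T=0$. Then $\w\in\cW$, and $\w$ is independent of $\bxi_{\overline T}$. Since $\E\|\Pi\bxi_T\|_2^2=\dim V$, Fact \ref{fact:LO} gives
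\[
\beta\geq\E\langle\bxi,\w\rangle=\frac{\E\|\Pi\bxi_T\|_2}{2\sqrt{|T|}}\geq\sqrt{\frac{\dim V}{8|T|}}.\qedhere
\]
\end{proof}

The second lemma provides a small family of test sets. For each $j$ with $2r_j\leq n$ and each $\z\in Z_j$, form the set $H=supp_{33r_j}(\z)$ and give it the \emph{price} $r(H)=r_j$. Let $\cH$ be the resulting finite family, indexed by the pairs $(j,\z)$. Thus $|H|\leq33r(H)$, and at most $2^{2^j}$ members have price $r_j$.

\begin{lem}\label{lem:test}
If $X\subseteq[n]$ satisfies $|X\cap H|\leq r(H)$ for all $H\in\cH$, then $\|\w_X\|_1\leq\frac12\|\w\|_1$ for all $\w\in N$.
\end{lem}

\begin{proof}
Let $\|\w\|_1=1$ and write $\w=\ba+\bt$ as in Fact \ref{fact:BL}. Let $e_j$ be the Euclidean distance from $\bt$ to $Z_j$. Let $t^*_l$ and $t^X_l$ be the $l$-th largest magnitudes in $\bt$ and in $\bt_X$, taken to be zero when $l$ is out of range. We claim that for all $j\geq0$,
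\begin{equation}
t^X_{2r_j}\leq t^*_{32r_j}+2e_j/\sqrt{r_j}. \label{eq:order}
\end{equation}

This is trivial if $|X|<2r_j$. Otherwise take $\z\in Z_j$ nearest to $\bt$, and let $H$ be its test set. Among the indices of the $2r_j$ largest entries of $\bt_X$, at least $r_j$ lie outside $H$. In particular $H\neq[n]$, so $|H|=33r_j$. One of these indices, say $i$, has $|t_i-z_i|\leq e_j/\sqrt{r_j}$. Hence every $h\in H$ satisfies
\[
|z_h|\geq|z_i|\geq t^X_{2r_j}-e_j/\sqrt{r_j}.
\]
At most $r_j$ indices $h$ have $|t_h-z_h|>e_j/\sqrt{r_j}$. The remaining indices of $H$, at least $32r_j$ in number, prove (\ref{eq:order}).

The $2r_0$ largest magnitudes in $\bt_X$ sum to at most $\sqrt{2r_0}\,e_0$, because $e_0=\|\bt\|_2$. Group the others by rank into the intervals $(2r_j,4r_j]$. By (\ref{eq:order}),
\[
\|\bt_X\|_1\leq\sqrt{2r_0}\,e_0+\sum_{j\geq0}\big(4\sqrt{r_j}\,e_j+2r_jt^*_{32r_j}\big).
\]
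The terms containing an $e_j$ add up to at most $6\sqrt{r_0}\,C_0\beta\leq\frac14$. The intervals $(16r_j,32r_j]$ are disjoint, so $\sum_j16r_jt^*_{32r_j}\leq\|\bt\|_1\leq\frac{25}{24}$. Adding $\|\ba\|_1\leq\frac1{24}$, we obtain $\|\w_X\|_1\leq\frac14+\frac{25}{192}+\frac1{24}<\frac12$.
\end{proof}

The third lemma measures the dimension gained when part of $\Omega$ is ignored. For $T\subseteq[n]$ let
\[
V(T)=\{\w\in N:\ w_i=0\text{ for all }i\in\Omega\setminus T\}.
\]
Write $d(T)$ for its dimension and $S(T)$ for its support. Our goal is $d(\emptyset)=0$.

\begin{lem}\label{lem:gain}
For fixed sets $T\subseteq T'$,
\[
\E\exp\Big(\frac\eta2|S(T)\cap(T'\setminus T)|-d(T')+d(T)\Big)\leq1 .
\]
\end{lem}

\begin{proof}
Condition on $\Omega\setminus T'$, which determines $V(T')$. Starting from this subspace, visit the indices $i\in T'\setminus T$ in order, and impose $w_i=0$ whenever $i\in\Omega$. The final subspace is $V(T)$.

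Call $i$ \emph{live} if it lies in the support of the current subspace just before it is visited. Then $d(T')-d(T)$ is the number of live indices in $\Omega$, and every index of $S(T)\cap(T'\setminus T)$ is live. Whether $i$ is live does not depend on whether $i\in\Omega$, and
\[
\E\exp\big(\eta/2-1_{\{i\in\Omega\}}\big)=e^{\eta/2}\big(1-\eta(1-e^{-1})\big)\leq1 .
\]
So the running product of these exponentials over the live indices is a supermartingale, and the lemma follows.
\end{proof}

We now combine the lemmas. For a subfamily $\cF\subseteq\cH$, let $T_\cF$ be the union of its members and let $r(\cF)$ be their total price. Set
\[
\alpha=528\beta^2,\qquad\gamma=4/r_0\leq4608\,C_0^2\beta^2 .
\]
The choice of $C_1$ ensures $\eta/2\geq\alpha+2\gamma$.

Consider the event that, for all subfamilies $\cF\subseteq\cF'$ and with $T=T_\cF$, $T'=T_{\cF'}$,
\begin{equation}
d(T')-d(T)\geq\frac\eta2|S(T)\cap(T'\setminus T)|-\gamma r(\cF'). \label{eq:event}
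\end{equation}
The inequality is trivial for $\cF'=\emptyset$. For any other pair it fails with probability at most $e^{-\gamma r(\cF')}$, by Lemma \ref{lem:gain} and Markov's inequality. We have
\[
\sum_{H\in\cH}e^{-\gamma r(H)}\leq\sum_{j\geq0}(2e^{-4})^{2^j}<0.04 .
\]
By the union bound, the event fails with probability at most
\[
\prod_{H\in\cH}\big(1+2e^{-\gamma r(H)}\big)-1\leq e^{0.08}-1<\tfrac12 .
\]

Fix $\Omega$ in this event. Choose $\cF$ to maximize $d(T_\cF)-\alpha r(\cF)$, and put $T=T_\cF$ and $S=S(T)$. Comparison with the empty family gives
\begin{equation}
d(T)\geq d(\emptyset)+\alpha r(\cF). \label{eq:lower}
\end{equation}
Next enlarge $\cF$ greedily. Start from $\cF'=\cF$, and as long as some $H\in\cH$ has $|H\cap(S\setminus T_{\cF'})|>r(H)$, add it to $\cF'$. When this stops, let $T'=T_{\cF'}$ and $\rho=r(\cF')-r(\cF)$. By construction $|S\cap(T'\setminus T)|\geq\rho$. The maximality of $\cF$ and (\ref{eq:event}) yield
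\[
\alpha\rho\geq d(T')-d(T)\geq\frac\eta2\rho-\gamma\big(r(\cF)+\rho\big).
\]
Since $\eta/2\geq\alpha+2\gamma$, we get $\rho\leq r(\cF)$, and so $|T'|\leq66r(\cF)$.

By the stopping rule, Lemma \ref{lem:test} applies to $X=S\setminus T'$. Vectors of $V(T)$ are supported in $S$, so each has at least half of its $\ell_1$ norm on $T'$. Lemma \ref{lem:dim} now gives
\[
d(T)\leq8\beta^2\cdot66r(\cF)=\alpha r(\cF).
\]
Together with (\ref{eq:lower}), this forces $d(\emptyset)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $C_2=128^2C_1$, and abbreviate $p=p_\A(1-\lambda)$ and $q=q_\A(1-C_2\lambda^2)$.

Suppose first that $p\leq\frac1{16}$. Let $\w\in\cW$, chosen as a function of $\bxi$, attain $\phi(\bxi)=\max_{\cW}\langle\bxi,\w\rangle$. Let $\s$ be the restriction of $\bxi$ to an independent $(1-\lambda)$-random set $K$. When $\s$ is recovered we have $G_\s(\w)\leq0$, and hence
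\[
\phi(\bxi)\leq\langle\s,\w\rangle+\|\w_{\Kc}\|_1\leq2\|\w_{\Kc}\|_1 .
\]
As $\E\|\w_{\Kc}\|_1\leq\lambda$, Markov's inequality shows that $\Prob(\phi>64\lambda)\leq\frac1{16}+\frac1{32}<\frac18$. If $\beta>0$, Fact \ref{fact:LO} and the Paley--Zygmund inequality give $\Prob(\phi>\beta/2)\geq\frac18$. Therefore $\beta\leq128\lambda$. Theorem \ref{thm:unique}, with $\eta=C_2\lambda^2$ and $\Omega$ the complement of the support, gives $q\leq\frac12$.

We next amplify this to $q\leq32p$. The bound is trivial if $p>\frac1{16}$, and if $p=0$ the null space is $\{0\}$. Otherwise consider the block diagonal matrix with $M=\lfloor\frac1{16p}\rfloor\geq\frac1{32p}$ copies of $\A$. Its failure probability is at most $\frac1{16}$, so the previous step gives $(1-q)^M\geq\frac12$. Hence $q\leq1/M\leq32p$, which is (\ref{eq:main}) for $u=1$.

For general $u$, apply this to $\A_U$, where $U$ is a $u$-random set, and average over $U$. Null vectors of $\A_U$ extend by zeros to null vectors of $\A$, so
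\begin{align*}
q_\A\big(u(1-C_2\lambda^2)\big)&=\E\,q_{\A_U}(1-C_2\lambda^2)\\
&\leq32\,\E\,p_{\A_U}(1-\lambda)\leq32\,p_\A\big(u(1-\lambda)\big).
\end{align*}

Now let $0<\mu<\mu_W$. The choice $\lambda=(1-\mu)/(2C_2)$, $u=\mu/(1-\lambda)$ gives
\[
\mu_R\geq\mu\,\frac{1-\lambda/2}{1-\lambda}\geq\mu(1+\lambda/2).
\]
The choice $u=1$, $\lambda=1-\mu$ gives $1-\mu_R\leq C_2(1-\mu)^2$ whenever this is nontrivial. Letting $\mu\uparrow\mu_W$ proves (\ref{eq:gap}) and (\ref{eq:square}).

Finally, fix $0<\theta<1$. Split the coordinates into $\lceil\theta^{-l}\rceil$ blocks of length $l\to\infty$, and let the null space consist of the vectors that are constant on each block. Dependence occurs when $K$ contains a block, so $\mu_R=\theta$. Recovery fails when at least half the entries of $\s$ in some block have the same nonzero sign. For one block this has probability $(\mu(2-\mu))^{l/2+o(l)}$, by Cram\'er's theorem. Thus $1-\mu_R^2=(1-\mu_W)^2$, and letting $\theta\to1$ shows that the exponent is optimal.
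\end{proof}

\section{The Scaling Law for the Null Space Ratio}
\label{sec:kappa}

By Theorem \ref{thm:main}, $\kappa$ is finite with high probability at densities near $\mu_W$. We now determine how large it can be. For a trivial null space we set $\kappa=0$.

\begin{lem}\label{lem:upper}
For every sequence of matrices with $\mu_W>0$ and every $0<\varpi\leq\frac12$, at density $(1-\varpi)\mu_W$ we have $\kappa\leq\frac{1-\varpi}{\varpi}+o(1)$ with probability tending to one.
\end{lem}

\begin{proof}
Let $\nu=(1-\varpi)\mu_W<\mu<\mu_W$, so that $\nu\geq\mu/2$. We replace one coordinate at a time, as in the proof of the contraction principle \cite{LT}. Fix an index $i$ and a continuous function $h$ on $\cW$. Let $Y$, $Y_+$, $Y_-$ and $Y_0$ be the maxima over $\cW$ of
\[
h+(\mu/\nu-1)|w_i|,\quad h+w_i,\quad h-w_i,\quad h-|w_i| .
\]
Let $\w$ attain $Y$. Suppose $w_i\geq0$; the other case is symmetric. Then
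\begin{align*}
\nu Y&=\tfrac\mu2\big(h(\w)+w_i\big)+(\nu-\tfrac\mu2)\big(h(\w)-w_i\big)\\
&\leq\tfrac\mu2Y_++(\nu-\tfrac\mu2)Y_- .
\end{align*}
Since $Y_0\leq Y_-$, it follows that
\[
\nu Y+(1-\nu)Y_0\leq\tfrac\mu2(Y_++Y_-)+(1-\mu)Y_0 .
\]
Apply this to each coordinate in turn, conditionally on the others. For a $\nu$-random set $K$ and a pattern $\s$ of density $\mu$, we obtain
\[
\E\max_{\cW}\Big(\frac\mu\nu\|\w_K\|_1-\|\w\|_1\Big)\leq\E\max_{\cW}G_\s(\w)\leq p_\A(\mu)\to0 .
\]
The first maximum is nonnegative. By Markov's inequality, $\|\w_K\|_1\leq(\nu/\mu+o(1))\|\w\|_1$ for all null vectors, with probability tending to one. Now let $\mu\uparrow\mu_W$.
\end{proof}

This bound is attained, whatever the value of the threshold.

\begin{thm}\label{thm:tree}
For every $0<\mu_*<1$ there is a sequence of matrices with $\mu_W=\mu_*$ for which the following hold with probability tending to one.
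\begin{enumerate}
\item[(a)] At density $(1-\varpi)\mu_*$ with $0<\varpi<1$, we have $\kappa\geq\frac{1-\varpi}{\varpi}-o(1)$, and every null vector satisfies
\begin{equation}
G_\s(\w)\leq-\min\Big\{\frac\varpi3,\frac{1-\mu_*}2\Big\}\|\w\|_1. \label{eq:margin}
\end{equation}
\item[(b)] At any density $\nu>\mu_*$ and for any fixed $\omega\geq1$, some null vector satisfies $\langle\s,\w\rangle>\omega\|\w_{\Kc}\|_1$.
\end{enumerate}
\end{thm}

\begin{proof}
We build the null space from a rooted tree of depth $J\to\infty$. For $0\leq j\leq J$, let $n_j=J^{3(j+1)}$ and $k_j=\lceil\mu_*n_j\rceil$. Each vertex $v$ at depth $j$ owns a block $B_v$ of $n_j$ coordinates, and the blocks partition $[n]$. If $j<J$, then $v$ has one child $c$ for each subset $S_c\subseteq B_v$ of size $k_j$. Put $Q=1/(1-\mu_*)$. For each such child $c$ and each leaf $l$, define
\[
\z^c=\frac1{k_j}{\bf 1}_{S_c},\qquad\y^l=\frac Q{n_J}{\bf 1}_{B_l}.
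\]
The \emph{path vector} $\w^l$ is $\y^l$ plus the sum of $\z^c$ over the $J$ non-root vertices $c$ on the path to $l$. Its $\ell_1$ norm is $J+Q$. Let $\A$ be any matrix whose null space is spanned by the path vectors.

Consider a pattern of a fixed density $\nu$. For $J\geq2$, the number of vertices at depth $j$ is at most $2^{n_0+\dots+n_{j-1}}\leq e^{n_j/J^2}$. By Hoeffding's inequality and the union bound, with probability at least $1-4(J+1)e^{-J}$ each nonzero sign occurs in every block with frequency within $1/J$ of $\nu/2$. We work on this event, with $J$ large.

Let $\nu=(1-\varpi)\mu_*$. Descend from the root, always choosing a child $c$ that maximizes $|S_c\cap K|$. The resulting path vector has $\|\w_K\|_1\geq(1-\varpi-o(1))J$. This gives the bound on $\kappa$.

We turn to (\ref{eq:margin}). Each nonzero sign occurs at most $(1-\frac23\varpi)\mu_*n_j/2$ times in a block at depth $j$. Hence
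\begin{equation}
G_\s(\pm\z^c)\leq-\tfrac23\varpi,\qquad G_\s(\pm\y^l)\leq Q(\mu_*-1)=-1. \label{eq:atoms}
\end{equation}
Take any null vector $\w=\sum_lf_l\w^l$. Let $f_v$ be the sum of $f_l$ over the leaves in the subtree of $v$, and let $a_j$ be the sum of $|f_v|$ over the vertices at depth $j$.

On the block of a non-leaf $v$, the vector $\w$ equals $\sum_cf_c\z^c$, summed over the children of $v$. Let $P_+$ and $P_-$ be the total magnitudes of the positive and of the negative coefficients $f_c$, so that $|f_v|=|P_+-P_-|$. The function $G_\s$ is linear on each orthant and $1$-Lipschitz in the $\ell_1$ norm. Applying (\ref{eq:atoms}) to the part with the larger total and the Lipschitz bound to the other, we see that this block contributes at most
\begin{align*}
&-\tfrac23\varpi\max\{P_+,P_-\}+\min\{P_+,P_-\}\\
&\qquad\leq-\frac\varpi3\sum_c|f_c|+\frac12\Big(\sum_c|f_c|-|f_v|\Big)
\end{align*}
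to $G_\s(\w)$. The last term, which is the gain from cancellation, telescopes over the tree. The leaf blocks contribute at most $-a_J$. Therefore
\[
G_\s(\w)\leq-\frac\varpi3\sum_{j=1}^Ja_j+\frac{a_J-a_0}2-a_J .
\]
Since $\|\w\|_1\leq\sum_{j=1}^Ja_j+Qa_J$, this proves (\ref{eq:margin}).

Now let $\nu>\mu_*$. Every block at depth $j$ contains at least $k_j$ elements of $K$. Descend from the root, always choosing $S_c\subseteq K$ with as many positive signs as possible. Each step has $\langle\s,\z^c\rangle\geq\min\{1,\nu/\mu_*-1\}-o(1)$. So the path vector has $\langle\s,\w\rangle\to\infty$, while $\|\w_{\Kc}\|_1\leq Q$. This proves (b). Finally, (\ref{eq:margin}) and (b) with $\omega=1$ show that $\mu_W=\mu_*$.
\end{proof}

The matrices just constructed have $m/n\to1$. To reach any aspect ratio whose Gaussian weak threshold exceeds $\mu_*$, adjoin a much larger Gaussian diagonal block. This preserves $\mu_W$, the lower bound on $\kappa$, and part (b).

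\section{Perfect Recovery beyond the Weak Threshold}

We apply Theorem \ref{thm:main} to two decoders. One returns the sparsest solution. The other is the last step of the reweighted algorithm in \cite{XT}, run with the true support:
\begin{equation}
\min_{\A\z=\A\x}\|\z_K\|_1+\omega\|\z_{\Kc}\|_1. \label{eq:weighted}
\end{equation}
A signal with pattern $\s$ is the unique solution of (\ref{eq:weighted}) if and only if $\langle\s,\w\rangle<\omega\|\w_{\Kc}\|_1$ for every nonzero null vector.

\begin{thm}[Perfect Recovery]\label{thm:perfect}
Take any sequence of matrices with $0<\mu_W<1$, and any density
\[
\nu<\mu_W+\mu_W(1-\mu_W)/(4C_2).
\]
With probability tending to one, (\ref{eq:weighted}) recovers $\x$ for a weight $\omega$ depending only on $\A$. If the nonzero entries of $\x$ have a joint probability density given $K$, then with probability tending to one $\x$ is also the unique sparsest solution of $\A\z=\A\x$.
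\end{thm}

\begin{proof}
By (\ref{eq:gap}) we can pick $\nu<\nu'<\mu_R$. For the first claim, let $\omega$ exceed all the finite values that (\ref{eq:kappa}) takes as $K$ varies.

For the second, call $K$ \emph{good} if $\A_K$ has independent columns and its range contains no other column. Add each index outside $K$ independently with probability $\pi=(\nu'-\nu)/(1-\nu)$. The result is $\nu'$-random. If $K$ was not good, the new columns are dependent with probability at least $\pi$. So $K$ is good except with probability at most $q_\A(\nu')/\pi\to0$.

Let $K$ be good, and let $K'\neq K$ have $|K'|\leq|K|$. If the range of $\A_{K'}$ contained that of $\A_K$, the two ranges would be equal, which would force $K'=K$. So their intersection is a proper subspace of the range of $\A_K$, and $\A\x$ avoids it almost surely.
\end{proof}

\section{Stable Recovery beyond the Weak Threshold}

A decoder $\Delta$, which may depend on $\A$ and on $\s$, is \emph{$D$-stable at $\s$} if
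\[
\|\x-\Delta(\A\x)\|_1\leq D\|\x_{\Kc}\|_1
\]
for every $\x$ whose signs on $K$ agree with $\s$. For the matrices of Theorem \ref{thm:tree}, plain $\ell_1$ minimization is essentially the best stable decoder.

\begin{thm}[Stable Recovery]
For the matrices of Theorem \ref{thm:tree}, the following hold with probability tending to one.

At density $(1-\varpi)\mu_W$, the decoder (\ref{eq:l1}) is $D$-stable with $D=\max\{6/\varpi,\,4/(1-\mu_W)\}$, and every $D$-stable decoder has $D\geq1/\varpi-o(1)$.

At any density above $\mu_W$ and for any fixed $D$ and $\omega\geq1$, no decoder is $D$-stable, and (\ref{eq:weighted}) fails.
\end{thm}

\begin{proof}
If $\x-\w$ solves (\ref{eq:l1}), then
\[
\|\x\|_1\geq\|\x-\w\|_1\geq\|\x_K\|_1-G_\s(\w)-\|\x_{\Kc}\|_1 .
\]
Thus $-G_\s(\w)\leq2\|\x_{\Kc}\|_1$, and (\ref{eq:margin}) gives the stated $D$.

Conversely, let $\w$ be a null vector and let $t>\|\w\|_\infty$. The signals $t\s$ and $t\s+\w$ have the same measurements and the same signs on $K$. A $D$-stable decoder must return $t\s$ for both, so $\|\w\|_1\leq D\|\w_{\Kc}\|_1$. Hence $D\geq1+\kappa$. The remaining claims follow from Theorem \ref{thm:tree}, since part (b) gives both $\kappa>\omega$ and the failure of (\ref{eq:weighted}) for every fixed $\omega$.
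\end{proof}

Thus the weight in Theorem \ref{thm:perfect} cannot be bounded independently of the dimension. The full column rank used in \cite{XT} is available for every matrix with $0<\mu_W<1$, whereas the boundedness of $\kappa$ is an additional property of the ensemble.

\end{document}
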